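# Certified Margin-aware Domain Adaptation with Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the bound of Dhouib, Redko and Lartizien (2020) on the target margin violation rate in unsupervised domain adaptation (DA). That bound shrinks margins by a factor $\alpha$, the source margin of the ideal hypothesis. Its alignment term is non convex, and we show that its optimal transport (OT) relaxation takes exponentially many samples in the dimension $d$ to estimate. We first remove the shrinkage and determine the optimal coefficient of the OT term. Our main result concerns $\ell^1$-bounded affine adversaries and arbitrary domains. For any fixed accuracy, a semidefinite program of size $d^{\tilde O(1/\alpha)}$, built from $e^{O(1/\alpha)}\log d$ samples, returns a valid bound that is as tight as the improved population OT bound, up to that accuracy. Larger programs need fewer samples. Statistical query lower bounds show that, at accuracy of order $\sqrt\alpha$, the exponents of this trade-off are optimal up to logarithmic factors.

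## 1. Introduction

A classifier is often deployed on a target distribution that differs from the source distribution on which it was trained. In unsupervised DA no target label is available, so its performance cannot be measured. It has to be bounded, ideally by a quantity that is small for related domains, estimable from few samples and cheap to compute.

Most DA bounds add up a source error, an alignment term and a non estimable joint error (Ben-David et al., 2010; Mansour et al., 2009). The alignment term has been refined with margins (Zhang et al., 2019), localization (Zhang et al., 2020; Dhouib & Maghsudi, 2022) and $f$-divergences (Wang & Mao, 2024). These terms can be estimated, but each is a non convex maximization over a hypothesis class. Wasserstein terms (Redko et al., 2017; Courty et al., 2017) are easy to compute but suffer from the curse of dimensionality. Dhouib et al. (2020) bounded the target margin violation rate with a term of the first kind and relaxed it to a task-dependent OT term. They left open whether this relaxation concentrates in high dimension.

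On the algorithmic side, testable learning with distribution shift (Klivans et al., 2024; Chandrasekaran et al., 2024) provides efficient certificates. Its general results require low-degree sandwiching polynomials under the source marginal. Its tolerant versions (Goel et al., 2024; Chandrasekaran et al., 2026) measure the shift in total variation, which can be maximal for an arbitrarily small translation. Without distributional assumptions, the problem is as hard as learning DNF formulas even for large margin halfspaces (Klivans et al., 2026). To our knowledge, no previous certificate matches an OT bound on arbitrary domains without a search over the class or a sample exponential in $d$.

Our contributions are the following.

1. We prove a bound that implies the main theorem of Dhouib et al. (2020) and transfers margins without shrinkage. Its OT form has the best possible coefficient (Theorem 1).
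2. We show that the OT term cannot be estimated in high dimension (Proposition 1), and that a bound of the same quality can nevertheless be computed from a sample logarithmic in $d$ (Theorem 2, our main result). This also yields a learner that competes with the global minimum of the OT bound (Proposition 2).
3. We prove nearly matching lower bounds on the trade-off between samples and computation (Theorem 3).

Section 2 fixes the notation and recalls the earlier bound. Section 3 contains the new bounds, Section 4 the learner and Section 5 the lower bounds. Complete proofs follow the references.

## 2. Preliminary Knowledge

### 2.1. Problem setup and notations

The source $\mathcal S$ and the target $\mathcal T$ are distributions on $\mathcal X\times\{-1,1\}$, with marginals $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$. We observe $m$ labeled source points and $n$ unlabeled target points, all independent. Classifiers $h\in\mathcal H$ and adversaries $f\in\mathcal H'$ are measurable maps from $\mathcal X$ to $[-1,1]$. We write $[\cdot]$ for indicators and $\tilde O$ for bounds up to logarithmic factors. For $\rho>0$ and $\alpha\in(0,1)$, let

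$$\epsilon^\rho_{\mathcal P}(h):=\mathbb P_{\mathcal P}[yh(x)<\rho],\qquad \lambda_\alpha:=\inf_{f\in\mathcal H'}\big\{\mathbb P_{\mathcal T}[yf(x)\le0]+\epsilon^\alpha_{\mathcal S}(f)\big\}.$$

With $\pi$ ranging over the couplings of $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$, the task-dependent OT term is

$$W(h):=\inf_\pi\Delta(h,\pi),\qquad \Delta(h,\pi):=\sup_{f\in\mathcal H'}\int|hf(x)-hf(x')|\,d\pi(x,x').$$

The *affine $\ell^1$ class* on $\mathcal X\subseteq[-1,1]^d$ is the convex hull of $\pm1,\pm x_1,\dots,\pm x_d$. It is the adversary class of the algorithm of Dhouib et al. (2020), with an intercept.

### 2.2. Background on DA theory

Let $l^{\rho,\beta}$ equal $1$ on $(-\infty,\rho]$, equal $0$ on $[\rho+\beta,\infty)$, and be affine in between. Put

$$d^{\rho,\beta}(h):=\sup_{f\in\mathcal H'}\big|\mathbb E_{\mathcal S}\,l^{\rho,\beta}(hf)-\mathbb E_{\mathcal T}\,l^{\rho,\beta}(hf)\big|.$$

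Assume that $\rho+\beta<\alpha$ and that every adversary is almost surely nonzero on both domains. Theorem 1 and Proposition 2 of Dhouib et al. (2020) state that

$$\epsilon^\rho_{\mathcal T}(h)\le\epsilon_{\mathcal S}^{(\rho+\beta)/\alpha}(h)+d^{\rho,\beta}(h)+\lambda'_\alpha,\tag{1}$$

$$\epsilon^\rho_{\mathcal T}(h)\le\epsilon_{\mathcal S}^{(\rho+\beta)/\alpha}(h)+W(h)/\beta+\lambda'_\alpha,\tag{2}$$

where $\lambda'_\alpha:=\inf_f\{\mathbb P_{\mathcal T}[yf<0]+\mathbb P_{\mathcal S}[yf<0]+\mathbb P_{\mathcal S}[|f|<\alpha]\}$. Under their assumption, $\lambda_\alpha\le\lambda'_\alpha$. Both results are population statements. In both, a source margin $\gamma$ only controls target margins $\rho<\alpha\gamma$.

## 3. Bounding the Target Margin Violation Risk

### 3.1. Bound without margin shrinkage

The shrinkage comes from thresholding the product $hf$. We test its two factors separately. A related use of the classifier's confidence on unlabeled target data appears in Dhouib & Maghsudi (2022).

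**Theorem 1.** *Let $0<\rho\le\gamma\le1$. Every $h$ satisfies*

$$\epsilon^\rho_{\mathcal T}(h)\le\epsilon^\gamma_{\mathcal S}(h)+A(h)+\lambda_\alpha,\tag{3}$$

*where*

$$A(h):=\sup_{f\in\mathcal H'}\Big\{\mathbb P_{\mathcal T}\big[|h|<\rho\text{ or }hf<0\big]-\mathbb P_{\mathcal S}\big[|h|<\gamma\text{ or }\operatorname{sgn}(h)f<\alpha\big]\Big\}.$$

*(a) If $\gamma=(\rho+\beta)/\alpha$ with $\beta>0$, then $A(h)\le d^{\rho,\beta}(h)$.*

*(b) If $1\in\mathcal H'$ and $\rho<\gamma$, then $A(h)\le C_\gamma W(h)$, where*

$$C_\gamma:=\frac{1+\kappa}{\alpha\gamma}\le\frac1{\alpha(\gamma-\rho)},\qquad\kappa:=\frac{\min(\rho,\alpha\gamma)}{\gamma-\rho}.$$

*(c) For all $\alpha$ and $\rho<\gamma$, the resulting bound $\epsilon^\rho_{\mathcal T}(h)\le\epsilon^\gamma_{\mathcal S}(h)+C_\gamma W(h)+\lambda_\alpha$ fails on some instance if $C_\gamma$ is decreased.*

*Proof idea.* To turn a safe source point into an unsafe target point, a coupling must change either the sign of $hf$ or the size of $h$. The adversary $f$ detects the first move and the constant adversary detects the second. □

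By (a), the theorem implies (1). By (b), the source margin $(\rho+\beta)/\alpha$ in (2) can be lowered to $\rho+\beta/\alpha$ whenever $1\in\mathcal H'$. For example, let $\mathcal S=\mathcal T$ and let $h\in\mathcal H'$ satisfy $yh(x)=\alpha$ almost surely. Then (1) is vacuous for all $\rho\ge\alpha^2$, whereas (3) gives zero for all $\rho\le\alpha$.

### 3.2. The optimal transport term cannot be estimated

**Proposition 1.** *Let $\mathcal H'$ be the affine $\ell^1$ class, let $h\equiv1$, and let $\mathcal D_{\mathcal S}$ be uniform on $\{-1,1\}^d$. An estimator of $W(h)$ that has error less than $1/4$ with probability at least $2/3$ for every $\mathcal D_{\mathcal T}$ needs $n\ge e^{d/16}/2$ target points.*

*Proof idea.* A large random subset of the cube is far from the cube in transport cost, yet looks uniform until a point is drawn twice. □

This answers the concentration question of Dhouib et al. (2020) negatively for general distributions. The argument is a familiar one for Wasserstein distances; see Niles-Weed & Rigollet (2022) for sharper versions, and Vasan (2025) for slow rates of another minimax OT distance.

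### 3.3. A convex certificate matching the optimal transport bound

We now match the OT bound without estimating $W$. Throughout this subsection and Section 4,

$$\mathcal H'=\Big\{f_p:=\sum_{j=1}^Dp_j\phi_j\ :\ p\ge0,\ \sum_jp_j=1\Big\},\qquad\phi_j:\mathcal X\to[-1,1],\quad\phi_1\equiv1,\quad D\ge2.$$

The affine $\ell^1$ class has $D=2d+2$. Fix accuracies $\eta\in(0,1]$ and $\xi\in(0,1/10]$, and put

$$\tau:=\eta\alpha/8,\qquad F:=4\log(6/\xi)/\tau.$$

The first ingredient is a polynomial step function that has a bounded unbiased estimator.

**Lemma 1.** *For every $t\in[1,F]$ there is a multilinear polynomial $\psi$ in $k_0=O(F^2\log(F/\xi)/t)$ variables with $|\psi|\le B=O(e^{t/2}\log F)$ on $[-2,2]^{k_0}$, whose diagonal $P(v):=\psi(v,\dots,v)$ satisfies*

$$0\le P\le1\text{ on }[-2,2],\qquad P\ge1-\xi\text{ on }[-2,0],\qquad P\le\xi\text{ on }[\tau,2].$$

Polynomial approximation of margin losses goes back at least to Shalev-Shwartz et al. (2011), and its use to trade samples for time to Shalev-Shwartz et al. (2012). Our construction splits $e^{i\omega v}$ into many short factors, a device used for quantum phase estimation by Wan et al. (2022).

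The second ingredient is a moment relaxation (Lasserre, 2001) of the adversary. For a tuple $J=(j_1,\dots,j_r)$ of indices, write $p_J=p_{j_1}\cdots p_{j_r}$ and $|J|=r$. Consider the polynomial functions of degree at most $k$ on the hyperplane $\sum_jp_j=1$. Let $\mathcal M_k$ be the set of linear functionals $L$ on this space such that

$$L[1]=1,\qquad L[p_Jq^2]\ge0\quad\text{whenever }|J|+2\deg q\le k.$$

This convex set contains the evaluation at every point of the simplex. Its other elements need not come from any distribution over adversaries, but they still obey a transport inequality.

**Lemma 2.** *Let $L\in\mathcal M_k$, let $z,z'\in[-1,1]^D$, and let $Q$ be a univariate polynomial.*

*(a) If $Q\ge0$ on $[-1,1]$ and $|J|+\deg Q\le k$, then $L[p_JQ(\langle p,z\rangle)]\ge0$.*

*(b) If $\deg Q\le k$, then*
$$\big|L[Q(\langle p,z\rangle)]-L[Q(\langle p,z'\rangle)]\big|\le\max_{[-1,1]}|Q'|\cdot\sum_jL[p_j]\,|z_j-z'_j|.$$

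For $k\ge k_0$ and $L\in\mathcal M_k$, define relaxed indicators of the events $yf(x)\le0$ and $yf(x)<\alpha$:

$$a_L(x,y):=L\big[P(yf_p(x))\big],\qquad b_L(x,y):=L\big[P(yf_p(x)-\alpha+\tau)\big].$$

Let $\ell_{h,L}(x)$ equal $1$ if $|h(x)|<\rho$, and $a_L(x,\operatorname{sgn}h(x))$ otherwise. Set

$$U(h):=\max_{L\in\mathcal M_k}\big\{\mathbb E_{\mathcal T}\,\ell_{h,L}(x)-\mathbb E_{\mathcal S}\,b_L(x,y)\big\}.\tag{4}$$

This is a semidefinite program and involves no target label. As in localized discrepancies (Zhang et al., 2020), the source labels restrain the adversary. The *certificate* $\hat U(h)$ is obtained by solving the empirical version of (4) to accuracy $\xi$ and adding $4\xi$.

**Theorem 2** (Certified bound on the target risk)**.** *Let $\mathcal S,\mathcal T$ be arbitrary, $\rho,\delta\in(0,1)$, $t\in[1,F]$ and $k\ge k_0$. Let $V$ be the VC dimension of the sets $\{x:yh(x)\ge\rho\}$, for $h\in\mathcal H$ and $y=\pm1$. Suppose that, for a sufficiently large universal constant $c_0$,*

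$$m,n\ \ge\ c_0\,e^t\log^2\!F\ \frac{V+k_0\log D+\log(1/\delta)}{\xi^2}.\tag{5}$$

*Then $\hat U(h)$ is computable in time $(m+n)D^{O(k)}$, and with probability at least $1-\delta$ the following hold for all $h\in\mathcal H$.*

*(i) The certificate is valid:*
$$\epsilon^\rho_{\mathcal T}(h)\le\hat U(h)+\lambda_\alpha.$$

*(ii) For every $\gamma\in(\rho,1]$,*
$$\hat U(h)\le\epsilon^\gamma_{\mathcal S}(h)+(1+\eta)\,C_\gamma W(h)+10\xi.$$

*(iii) If also $k\ge k_0+\lceil1/(\xi\tau^2)\rceil$ and $2\tau\le\rho$, then for every $\beta>0$,*
$$\hat U(h)\le\epsilon_{\mathcal S}^{(1+\eta)(\rho+\beta)/\alpha}(h)+d^{\rho,\beta}(h)+10\xi.$$

*Proof idea.* By Lemma 1, $a_L$ and $b_L$ are mixtures of $D^{k_0}$ fixed bounded functions, so they concentrate. For (ii), we insert a polynomial ramp between the target and source tests, chosen separately for each coupled pair of points, and apply Lemma 2. The coupling appears only in the analysis and is never estimated. □

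The $W(h)$ in (ii) is the population quantity of Proposition 1. At $\gamma=(\rho+\beta)/\alpha$ we have $C_\gamma\le1/(\beta+(1-\alpha)\rho)$. Hence for $\eta\le(1-\alpha)\rho/\beta$, the computed bound $\hat U(h)+\lambda_\alpha$ is at most the right-hand side of (2) plus $10\xi$. Part (iii) shows that a higher level of the same program recovers (1). The cost of (i) and (ii) depends on the margins only through $\alpha$, whereas a direct evaluation of (1) works at the finer scale $\beta<\alpha\gamma$.

*Table 1.* Cost of evaluating each bound to fixed accuracy, for one classifier with source margin $\gamma$ and the affine $\ell^1$ class. The first row is what standard Rademacher and sparse enumeration arguments give.

| Bound | Target margins | Samples | Time |
|---|---|---|---|
| (1) | $\rho<\alpha\gamma$ | $O(\beta^{-2}\log d)$ | $d^{O(1/\beta^2)}$ |
| (2) | $\rho<\alpha\gamma$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
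| Theorem 2, $t=1$ | $\rho<\gamma$ | $\tilde O(\alpha^{-2})\log d$ | $d^{\tilde O(1/\alpha^2)}$ |
| Theorem 2, $t=F$ | $\rho<\gamma$ | $e^{O(1/\alpha)}\log d$ | $d^{\tilde O(1/\alpha)}$ |

**Remark 1.** *The certificate also tolerates outliers. If $\pi$ has mass $1-\nu$ and its marginals are dominated by $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$, then (ii) holds with $\nu+(1+\eta)C_\gamma\Delta(h,\pi)$ as its middle term. In particular, that term can be replaced by the total variation distance between the marginals.*

## 4. Domain Adaptation Algorithm

The objective of Dhouib et al. (2020) is convex in the classifier and in the coupling separately, and they minimize it by alternation. The certificate gives a global guarantee, at the price of a randomized output. Write $g(y\mid x)$ for the probability that $g$ predicts $y$ at $x$, and $\operatorname{err}_{\mathcal T}(g)$ for its target misclassification rate. Let

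$$\Phi(g,L):=\mathbb E_{x\sim\mathcal D_{\mathcal T}}\sum_yg(y\mid x)\,a_L(x,y)-\mathbb E_{\mathcal S}\,b_L.$$

We solve this game by multiplicative weights (Freund & Schapire, 1999). For $i=1,\dots,T:=\lceil\xi^{-2}\rceil$:

1. Set $g_i(y\mid x)\propto\exp\big(-2\xi\sum_{r<i}a_{L_r}(x,y)\big)$.
2. On fresh samples, find $L_i\in\mathcal M_{k_0}$ that maximizes the empirical version of $\Phi(g_i,\cdot)$ to accuracy $\xi$. Call its empirical value $u_i$.

The output is $\bar g:=\frac1T\sum_ig_i$ together with $\hat U:=\frac1T\sum_iu_i+4\xi$.

**Proposition 2.** *Suppose each round uses sample sizes (5) with $V=0$ and with $\delta/T$ in place of $\delta$. With probability at least $1-\delta$,*

$$\operatorname{err}_{\mathcal T}(\bar g)\le\hat U+\lambda_\alpha\le\inf_{h,\gamma}\Big\{\epsilon^\gamma_{\mathcal S}(h)+\frac{1+\eta}{\alpha\gamma}W(h)\Big\}+\lambda_\alpha+10\xi,$$

*where the infimum runs over $\gamma\in(0,1]$ and all measurable $h:\mathcal X\to[-1,1]$.*

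*Proof idea.* The regret bound holds at every point $x$, so $\hat U\le U(h)+6\xi$ for all $h$ at once. □

## 5. Optimality of the Trade-off

A statistical query algorithm (Kearns, 1998) asks for expectations of $[-1,1]$-valued functions under $\mathcal S$ or $\mathcal D_{\mathcal T}$. Each answer may be off by a tolerance $\zeta$, which models a sample of size about $\zeta^{-2}$.

Call such an algorithm *certifying* if, with probability at least $2/3$, it outputs a possibly randomized classifier $g$ and a number $\hat U$ such that:

- $\operatorname{err}_{\mathcal T}(g)\le\hat U+\lambda_\alpha$;
- $\hat U\le\sqrt\alpha/16$ whenever $\mathcal S=\mathcal T$ and all labels equal $+1$.

**Theorem 3.** *Let $\mathcal H'$ be the affine $\ell^1$ class on $[-1,1]^d$, with $\alpha\le2^{-12}$ and $d\ge\alpha^{-4}$. A certifying algorithm that makes $q$ queries of tolerance $\zeta$ satisfies the following.*

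*(a) $q\,\zeta^{-2}\ge\frac13d^{1/(4\alpha)}$.*

*(b) If $\zeta\ge2e^{-t/4}$ with $256\le t\le1/(16\alpha)$, then $q\ge\frac13d^{1/(512\alpha^2t)}$.*

*(c) Even if it only has to succeed when $\lambda_\alpha=0$, we have $q\,\zeta^{-2}\ge\frac13d^{1/(8\sqrt\alpha)}$.*

*Proof idea.* We hide an oscillation of the density along a sparse direction. A halfspace with margin $\alpha$ feels it, but few queries do. □

The proof uses the correlation method of Blum et al. (1994) and Feldman et al. (2017). Periodic functions of sparse sums were used in a similar way by Song et al. (2017).

For comparison, take $\mathcal H=\{1\}$, $\eta=1$ and $\xi=\sqrt\alpha/160$ in Theorem 2. Its proof gives a certifying algorithm with $d^{O(\log^3(1/\alpha)/(\alpha^2t))}$ queries, of tolerance of order $\xi e^{-t/2}/\log F$. Up to logarithmic factors in the exponent, this matches (a) at $t=F$, and it matches (b) once $t$ exceeds a constant multiple of $\log(1/\alpha)$.

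## 6. Conclusion and Future Perspectives

Margins transfer between domains without shrinkage, with an OT coefficient that we determined exactly. Although the OT term cannot be estimated in high dimension, the bound it provides can be certified from a sample logarithmic in the dimension.

The certificate is limited to finitely generated adversary classes with an intercept, and its programs are too large for practical use at small $\alpha$. Theorem 3 is specific to statistical queries, and its parts (a) and (b) use the coefficient $1$ on $\lambda_\alpha$. If a larger constant is allowed there, our results place the optimal exponent between $\alpha^{-1/2}$ and $\alpha^{-1}$, up to logarithmic factors. Closing this gap is open.

## Supplementary Material

### A. Proof of Theorem 1

Fix $f\in\mathcal H'$, and let $E_{\mathcal T}$ and $E_{\mathcal S}$ be the two events in the definition of $A(h)$. If $yh<\rho$ and $yf>0$, then either $|h|<\rho$ or $hf<0$, so $E_{\mathcal T}$ holds. If $yh\ge\gamma$ and $yf\ge\alpha$, then $E_{\mathcal S}$ fails. Therefore

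$$\epsilon^\rho_{\mathcal T}(h)\le\mathbb P_{\mathcal T}[yf\le0]+A(h)+\mathbb P_{\mathcal S}[E_{\mathcal S}]\le\mathbb P_{\mathcal T}[yf\le0]+A(h)+\epsilon^\gamma_{\mathcal S}(h)+\epsilon^\alpha_{\mathcal S}(f).$$

The infimum over $f$ gives (3).

**(a)** On $E_{\mathcal T}$ we have $hf<\rho$. Outside $E_{\mathcal S}$ we have $hf\ge\alpha\gamma=\rho+\beta$. Thus $[E_{\mathcal T}]\le l^{\rho,\beta}(hf)\le[E_{\mathcal S}]$, which proves (a).

**(b)** Let $x\notin E_{\mathcal S}$ and $x'\in E_{\mathcal T}$. Put $c_f=|hf(x)-hf(x')|$ and $c_1=|h(x)-h(x')|$. If $hf(x')<0$, then $c_f\ge\alpha\gamma$. Otherwise $|h(x')|<\rho$, so $c_f\ge(\alpha\gamma-\rho)_+$ and $\kappa c_1\ge\min(\rho,\alpha\gamma)$. In both cases $c_f+\kappa c_1\ge\alpha\gamma$. Every coupling $\pi$ therefore satisfies

$$\mathbb P_{\mathcal T}[E_{\mathcal T}]-\mathbb P_{\mathcal S}[E_{\mathcal S}]\le\pi(x\notin E_{\mathcal S},\,x'\in E_{\mathcal T})\le\frac{1+\kappa}{\alpha\gamma}\Delta(h,\pi).$$

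The upper bound on $C_\gamma$ follows from $\kappa\le\rho/(\gamma-\rho)$.

**(c)** Take $\mathcal X=[-1,1]^2$, $h(x)=x_1$ and $\mathcal H'=\operatorname{conv}\{1,x_2\}$. The source is the point $(\gamma,\alpha)$ with label $+1$. For small $w,\theta>0$, put

$$m_2=\frac w{\gamma-\rho},\qquad m_1=\frac{w-m_2(\alpha\gamma-\rho)_+}{\alpha\gamma}\ge0.$$

The target has mass $m_1$ at $(\gamma,-\theta)$ with label $-1$, and mass $m_2$ at $(\rho-\theta,\min\{1,\alpha\gamma/(\rho-\theta)\})$ with label $+1$. Its remaining mass is on the labeled source point.

Then $\epsilon^\gamma_{\mathcal S}(h)=0$, the adversary $x_2$ gives $\lambda_\alpha=0$, and $\epsilon^\rho_{\mathcal T}(h)=m_1+m_2=C_\gamma w$. The coupling is unique. As $\theta\to0$, its costs for the adversaries $1$ and $x_2$ both tend to $w$. By convexity of the cost in $f$, we get $W(h)\to w$. □

### B. Proof of Proposition 1

Let $\mathcal D_{\mathcal T}$ be uniform on a list $Z$ of $N=\lfloor e^{d/8}\rfloor$ points of the cube. Average over the adversaries $x_1,\dots,x_d$ and use $|x_j-x'_j|=1-x_jx'_j$. The sub-Gaussian maximal inequality then gives

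$$W(h)\ge1-\frac1d\,\mathbb E_x\max_{x'\in Z}\langle x,x'\rangle\ge1-\sqrt{2\log N/d}\ge\frac12.$$

If instead $\mathcal D_{\mathcal T}=\mathcal D_{\mathcal S}$, then $W(h)=0$.

Draw the entries of $Z$ independently and uniformly. Given that no list index is sampled twice, the $n$ target points are independent and uniform. The laws of the sample in the two cases are thus within total variation $n^2/(2N)$. The estimator distinguishes them with advantage at least $1/3$, so $n^2\ge2N/3\ge e^{d/8}/4$. □

### C. Proofs of the lemmas

**Proof of Lemma 1.** Let $\Lambda=\log(6/\xi)$, so that $F=4\Lambda/\tau$. Let $\chi$ be the $8$-periodic function equal to $1$ on $(-4,0)$ and $0$ on $(0,4)$. For a centered Gaussian $Z$ of variance $\tau^2/(8\Lambda)$, set $G(v)=\mathbb E\,\chi(v-\tau/2+Z)\in[0,1]$.

Since $\mathbb P[|Z|\ge\tau/2]\le2e^{-\Lambda}$, we have $G\ge1-2e^{-\Lambda}$ on $[-2,0]$ and $G\le2e^{-\Lambda}$ on $[\tau,2]$. The Fourier series of $G$ is

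$$G(v)=\frac12-\sum_\omega\frac{e^{-\Lambda\omega^2/F^2}}{2\omega}\sin\big(\omega(v-\tau/2)\big),$$

where $\omega$ runs over the positive odd multiples of $\pi/4$. By comparison with an integral, the coefficients with $\omega>F$ sum to at most $e^{-\Lambda}\big(\frac1{2F}+\frac1{2\pi\Lambda}\big)\le e^{-\Lambda}$. The sum of the coefficients with $\omega\le F$ is $O(\log F)$ and at most $F$.

Let $s=\lceil12F^2/t\rceil$, and take $s$ blocks of $r$ variables each. For $\omega\le F$, define the multilinear polynomial

$$E_\omega:=\prod_{b=1}^s\ \sum_{j=0}^r\frac{(i\omega/s)^j}{j!}\,v_{b,1}\cdots v_{b,j}.$$

Put $\mu=2\omega/s\le1/6$ and let all variables lie in $[-2,2]$. The term $j=1$ is purely imaginary, so each factor has modulus at most $\sqrt{1+\mu^2}+\mu^2\le e^{3\mu^2/2}$. Hence $|E_\omega|\le e^{6\omega^2/s}\le e^{t/2}$.

When all variables equal $v$, each factor is within $\mu^{r+1}/(r+1)!\le\mu2^{-r}$ of $e^{i\omega v/s}$. Then $|E_\omega-e^{i\omega v}|\le\exp(2F2^{-r})-1$. This is at most $e^{-\Lambda}/F$ for some $r=O(\log(F/\xi))$. We set $k_0=sr$.

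Truncate the series at $F$ and replace each sine by $\operatorname{Im}(e^{-i\omega\tau/2}E_\omega)$. The result is a real multilinear polynomial $\psi_0$, bounded by $O(e^{t/2}\log F)$, whose diagonal is within $2e^{-\Lambda}$ of $G$ on $[-2,2]$. Finally, let $\psi=(\psi_0+2e^{-\Lambda})/(1+4e^{-\Lambda})$. On $[-2,2]$, its diagonal lies in $[0,1]$ and is within $4e^{-\Lambda}$ of $G$. Since $6e^{-\Lambda}=\xi$, the lemma follows. □

**Proof of Lemma 2.** By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), a polynomial $Q(v)$ that is nonnegative on $[-1,1]$ equals

$$Q_1^2+(1-v)(1+v)Q_2^2\qquad\text{or}\qquad(1+v)Q_1^2+(1-v)Q_2^2,$$

where each summand has degree at most $\deg Q$. On the hyperplane, $1\pm\langle p,z\rangle=\sum_jp_j(1\pm z_j)$ has nonnegative coefficients. So $p_JQ(\langle p,z\rangle)$ is a nonnegative combination of terms $p_{J'}q^2$ with $|J'|+2\deg q\le k$. This proves (a).

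For (b), let $z_\theta=(1-\theta)z+\theta z'$. Then

$$\frac d{d\theta}L[Q(\langle p,z_\theta\rangle)]=\sum_j(z'_j-z_j)\,L[p_jQ'(\langle p,z_\theta\rangle)].$$

Part (a), applied to $\max|Q'|\pm Q'$, gives $|L[p_jQ'(\langle p,z_\theta\rangle)]|\le\max|Q'|\cdot L[p_j]$. Integrate over $\theta\in[0,1]$. □

### D. Proof of Theorem 2

For each $r\le k$, the numbers $L[p_J]$ with $|J|=r$ are nonnegative and sum to $L[(\sum_jp_j)^r]=1$. By Lemma 2(a), the functions $a_L$, $b_L$ and $\ell_{h,L}$ take values in $[0,1]$.

**Step 1: computation.** Parametrize $L$ by its values on the nonconstant monomials in $p_1,\dots,p_{D-1}$. These values lie in $[0,1]$. The set $\mathcal M_k$ is defined by $D^{O(k)}$ linear matrix inequalities of size $D^{O(k)}$.

The moments of the uniform distribution on the simplex are rationals of bit size $D^{O(k)}$, and they make all these matrices positive definite. Hence $\mathcal M_k$ contains a known ball of radius $2^{-D^{O(k)}}$. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible $\xi$-optimal point in time $D^{O(k)}$. Forming the objective to the required precision takes time $(m+n)D^{O(k)}$, with evaluations of $h$ and $\phi_j$ counted at unit cost.

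**Step 2: concentration.** Let $p$ lie in the simplex and draw $j_1,\dots,j_{k_0}$ independently from $p$. Multilinearity gives

$$P(\langle p,z\rangle)=\sum_{|J|=k_0}p_J\,\psi(z_{j_1},\dots,z_{j_{k_0}}).$$

This polynomial identity extends to the hyperplane. Apply $L$ with $z_j=y\phi_j(x)$, and then with $z_j=y\phi_j(x)-\alpha+\tau$. Each of $a_L$ and $b_L$ is thus a mixture, with weights $L[p_J]$, of $D^{k_0}$ functions that are bounded by $B$ and do not depend on $L$. Moreover,

$$\ell_{h,L}(x)=1+\sum_{y=\pm1}[yh(x)\ge\rho]\,\big(a_L(x,y)-1\big).$$

We use the following standard consequence of the bounded differences inequality, the contraction principle and the VC bound on Rademacher averages (Boucheron et al., 2005, Section 3). For a fixed function $|\varphi|\le B+1$ and a family of sets $E$ of VC dimension at most $V$, with probability at least $1-\delta'$, the empirical means of all the functions $\varphi\cdot[E]$ on $n$ points are within $O\big((B+1)\sqrt{(V+\log(2/\delta'))/n}\big)$ of their expectations.

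Take a union bound over $J$, $y$ and the two domains. Under (5), with probability at least $1-\delta$, the empirical and population objectives in (4) differ by at most $\xi$ for all $h$ and $L$. On this event,

$$U(h)+2\xi\le\hat U(h)\le U(h)+6\xi\qquad\text{for all }h\in\mathcal H.\tag{6}$$

For a single $h$, the same conclusion follows from $O(D^{k_0})$ statistical queries with tolerance of order $\xi/(B+1)$.

**Step 3: proof of (i).** Let $f=f_p\in\mathcal H'$ and let $L$ be the evaluation at $p$. The properties of $P$ give

$$[yh<\rho]\le[yf\le0]+\ell_{h,L}+\xi,\qquad b_L\le[yf<\alpha]+\xi.$$

Thus $\epsilon^\rho_{\mathcal T}(h)\le\mathbb P_{\mathcal T}[yf\le0]+U(h)+\epsilon^\alpha_{\mathcal S}(f)+2\xi$. Take the infimum over $f$ and use (6).

**Step 4: proof of (ii).** By (6), it suffices to show that every measurable $h$ satisfies

$$U(h)\le\epsilon^\gamma_{\mathcal S}(h)+(1+\eta)C_\gamma W(h)+2\xi.\tag{7}$$

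Fix $L\in\mathcal M_k$, a source point $(x,y)$ with $u:=yh(x)\ge\gamma$, and a target point $x'$. Write $h(x')=y'u'$ with $u'\ge0$ and $y'=\pm1$. Define

$$X:=\big(\ell_{h,L}(x')-b_L(x,y)-2\xi\big)_+\in[0,1],$$

$$c_L:=\sum_jL[p_j]\,|h\phi_j(x)-h\phi_j(x')|,\qquad c_1:=|h(x)-h(x')|\ge|u-u'|.$$

We claim that

$$(\alpha-3\tau)\gamma\,X\le c_L+(\kappa+2\tau)c_1.\tag{8}$$

Let $(Q,\theta)=(P,\tau)$ if $u'\ge\rho$, and $(Q,\theta)=(1,1)$ otherwise. In both cases $\ell_{h,L}(x')=L[Q(y'f_p(x'))]$. Also $Q\le1$ on $[-1,1]$ and $Q\le\xi$ on $(\theta,1]$. Put

$$M=\max(u,u'),\qquad r_0=\frac{\theta u'}M,\qquad r_1=\frac{(\alpha-\tau)u}M-\tau.$$

Suppose first that $r_1>r_0$, so that $0\le r_0<r_1\le1$. Consider the polynomial

$$R(w):=\frac1{r_1-r_0}\int_{r_0}^{r_1}P(w-r)\,dr.$$

On $[-1,1]$ it satisfies $0\le R\le1$ and

$$|R'(w)|=\frac{|P(w-r_0)-P(w-r_1)|}{r_1-r_0}\le\frac1{r_1-r_0}.$$

On the same interval, $R(w)\ge1-\xi$ for $w\le r_0$, and $R(w)\le\xi$ for $w\ge r_1+\tau$. It follows that for all $v\in[-1,1]$,

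$$Q(v)\le R(u'v/M)+\xi,\qquad R(uv/M)\le P(v-\alpha+\tau)+\xi.$$

For the first inequality, distinguish $v\le\theta$ from $v>\theta$. For the second, distinguish $v\le\alpha-\tau$ from $v>\alpha-\tau$.

By Lemma 2(a), these inequalities are preserved when we substitute $v=y'f_p(x')$ and $v=yf_p(x)$, respectively, and apply $L$. With $z_j=h\phi_j(x)/M$ and $z'_j=h\phi_j(x')/M$, both in $[-1,1]$, we obtain

$$\ell_{h,L}(x')-b_L(x,y)-2\xi\le L[R(\langle p,z'\rangle)]-L[R(\langle p,z\rangle)]\le\frac{c_L}{M(r_1-r_0)},$$

where the last step is Lemma 2(b). Hence

$$X\cdot\big((\alpha-\tau)u-\tau M-\theta u'\big)\le c_L.\tag{9}$$

If $r_1\le r_0$, the left-hand side of (9) is nonpositive, so (9) holds in all cases. We now deduce (8).

- If $u'\ge\rho$, then $\theta=\tau$ and $M,u'\le u+c_1$. The bracket in (9) is at least $(\alpha-3\tau)\gamma-2\tau c_1$. Since $X\le1$, (8) follows.
- If $u'<\rho$, then $M=u$ and the bracket is at least $(\alpha-3\tau)\gamma-\rho$. The left-hand side of (8) is thus at most $c_L+\rho$, and it is also at most $\alpha\gamma$. It is therefore at most $c_L+\min(\rho,\alpha\gamma)\le c_L+\kappa c_1$, because $c_1\ge\gamma-\rho$.

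Take any coupling $\pi$, and draw $y$ from the source conditional law given $x$. On pairs with $yh(x)<\gamma$, use $\ell_{h,L}-b_L\le1$. On the other pairs, use (8). We have $\int c_L\,d\pi\le\Delta(h,\pi)$ because $(L[p_j])_j$ is a probability vector, and $\int c_1\,d\pi\le\Delta(h,\pi)$ because $\phi_1\equiv1$. Therefore

$$\mathbb E_{\mathcal T}\,\ell_{h,L}-\mathbb E_{\mathcal S}\,b_L\le\epsilon^\gamma_{\mathcal S}(h)+2\xi+\frac{1+\kappa+2\tau}{(\alpha-3\tau)\gamma}\,\Delta(h,\pi).$$

The last coefficient is at most $C_\gamma(1+\eta/4)/(1-3\eta/8)\le(1+\eta)C_\gamma$. This proves (7). For Remark 1, complete the partial plan to a coupling and use $\ell_{h,L}-b_L\le1$ on the added mass $\nu$.

**Step 5: proof of (iii).** We apply Maurey's sampling argument, as used by Schapire et al. (1998), to $L$. Let $N=\lceil1/(\xi\tau^2)\rceil$. For $|J|=N$, let $f_J=\frac1N\sum_i\phi_{j_i}\in\mathcal H'$. The formula for the variance of a sample mean gives, at every $x$,

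$$\sum_{|J|=N}L\big[p_J(f_p-f_J)^2\big]=\frac1NL\Big[\sum_jp_j\phi_j^2-f_p^2\Big]\le\frac1N\le\xi\tau^2.$$

For $v,w\in[-1,1]$, the properties of $P$ imply

$$P(v)\le[w<2\tau]+\xi+\frac{(v-w)^2}{\tau^2},\qquad P(v-\alpha+\tau)\ge[w\le\alpha-2\tau]-\xi-\frac{(v-w)^2}{\tau^2}.$$

Take $v=yf_p(x)$ and $w=yf_J(x)$, multiply by $p_J$, apply Lemma 2(a), and sum over $J$. This yields

$$U(h)\le4\xi+\sup_{f\in\mathcal H'}\Big\{\mathbb P_{\mathcal T}\big[|h|<\rho\text{ or }\operatorname{sgn}(h)f<2\tau\big]-\mathbb P_{\mathcal S}[yf\le\alpha-2\tau]\Big\}.$$

Since $2\tau\le\rho$, the target event implies $hf<\rho$, so its probability is at most $\mathbb E_{\mathcal T}\,l^{\rho,\beta}(hf)$. On the source,

$$l^{\rho,\beta}(hf)\le\Big[yh<\frac{\rho+\beta}{\alpha-2\tau}\Big]+[yf\le\alpha-2\tau].$$

As $\alpha-2\tau\ge\alpha/(1+\eta)$, part (iii) follows from (6). □

### E. Proof of Proposition 2

Given the previous rounds, $g_i$ is a fixed function. Step 2 above and a union bound show that, with probability at least $1-\delta$, the empirical objective of every round is uniformly within $\xi$ of $\Phi(g_i,\cdot)$. On this event,

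$$\max_L\Phi(g_i,L)\le u_i+2\xi,\qquad u_i\le\Phi(g_i,L_i)+\xi.$$

If $f$ classifies a target point correctly, a wrong prediction $y$ has $yf(x)<0$. The argument of Step 3 therefore gives $\operatorname{err}_{\mathcal T}(g_i)\le\max_L\Phi(g_i,L)+2\xi+\lambda_\alpha$. Averaging over $i$ proves the first inequality.

Exponential weights with two experts, rate $\mu$ and losses in $[0,1]$ has regret at most $(\log2)/\mu+\mu T/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For $\mu=2\xi$ this is at most $\xi T$. With $\bar L=\frac1T\sum_iL_i\in\mathcal M_{k_0}$, we get for every $x$, $h$ and $\rho$,

$$\frac1T\sum_i\sum_yg_i(y\mid x)\,a_{L_i}(x,y)\le\min_ya_{\bar L}(x,y)+\xi\le\ell_{h,\bar L}(x)+\xi.$$

Hence $\hat U\le U(h)+6\xi$. The algorithm does not depend on $\rho$, so we may apply (7) and let $\rho\to0$. In this limit $C_\gamma\to1/(\alpha\gamma)$. □

### F. Proof of Theorem 3

**Hard instances.** In this proof, $\mathbb E$ and $\mathbb P$ refer to the uniform distribution on the cube. In the *null* instance, both domains are uniform on $\{-1,1\}^d$ with all labels $+1$, so $\lambda_\alpha=0$.

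Let $K$ be odd and $\omega>0$. For a set $I$ of $K$ coordinates, put $\Sigma_I=\sum_{i\in I}x_i$ and $s_I=\sin(\omega\Sigma_I)$. Instance $I$ has the same source as the null. Its target has density $1-s_I$ and labels $\operatorname{sgn}\Sigma_I$. The adversary $\Sigma_I/K$ gives $\lambda_\alpha\le\frac12+\mathbb P[0<\Sigma_I<\alpha K]$. The target mass of the label $-1$ is $\frac12+\mathbb E\big(s_I[\Sigma_I>0]\big)$. We will choose $K$ and $\omega$ so that

$$\Gamma:=\mathbb E\big(s_I[\Sigma_I>0]\big)-\mathbb P[0<\Sigma_I<\alpha K]\ge\sqrt\alpha/4.\tag{10}$$

Let $e_0=\sqrt\alpha/16$. An output that succeeds on the null has $\hat U\le e_0$ and $\mathbb P[g=-1]\le e_0$. The target density of instance $I$ is at most $2$, so on that instance $\operatorname{err}_{\mathcal T}(g)-\lambda_\alpha\ge\Gamma-2e_0>\hat U$. No output succeeds on both.

Say that a query *exposes* $I$ if its expectations under the null and under instance $I$ differ by more than $\zeta$. For a target query $\varphi$, this means $|\mathbb E\,\varphi s_I|>\zeta$. Let the oracle return the null expectation whenever the query does not expose $I$. Suppose that each query exposes at most a fraction $\nu$ of the sets. With shared random bits and a uniform $I$, the runs on the null and on instance $I$ differ with probability at most $q\nu$. Both succeed with probability at least $1/3$, and in that case they differ. Hence

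$$q\nu\ge1/3.\tag{11}$$

Write $K=2M+1$ and $\mu_j=\mathbb P[\Sigma_I=2j+1]$ for $j\ge0$. This sequence is nonincreasing, and $\mu_0=4^{-(M+1)}\binom{2M+2}{M+1}\ge1/(2\sqrt K)$.

**(a)** Take $\omega=\pi/2$, and let $K$ be the largest odd integer at most $1/\alpha$. The event $0<\Sigma_I<\alpha K$ is empty, so

$$\Gamma=\sum_j(-1)^j\mu_j=2^{-K}\binom{2M}M\ge\frac{\mu_0}2\ge\frac{\sqrt\alpha}4.$$

The functions $s_I=\pm\prod_{i\in I}x_i$ are orthonormal. By Bessel's inequality, a query exposes at most $\zeta^{-2}$ sets. Then (11) gives $3q\zeta^{-2}\ge\binom dK\ge d^{K/2}\ge d^{1/(4\alpha)}$.

**(b)** Let $K$ be the largest odd integer at most $1/(64\alpha^2t)$, and let $\omega=\sqrt{t/K}$. The range of $t$ gives $K\ge t$ and $K\ge1/(128\alpha^2t)$. Thus $\omega\le1$, and also $\alpha K\le1/(8\omega)$.

We first check (10). With $w_j=\mu_j-\mu_{j+1}$, summation by parts gives

$$\mathbb E\big(s_I[\Sigma_I>0]\big)=\frac{\mu_0-\sum_jw_j\cos((2j+2)\omega)}{2\sin\omega}.$$

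If $\Sigma'$ is a sum of $K+1$ independent signs, a direct computation shows that

$$w_j=\frac2{K+1}\,(2j+2)\,\mathbb P[\Sigma'=2j+2].$$

This sequence is log-concave, hence unimodal. It is bounded by $2/K$, because the $2j+3$ even integers of $[-2j-2,2j+2]$ each have probability at least $\mathbb P[\Sigma'=2j+2]$.

Sums of $\cos((2j+2)\omega)$ over intervals of $j$ are at most $1/\sin\omega\le2/\omega$ in absolute value. The level sets of $(w_j)$ are intervals, so

$$\Big|\sum_jw_j\cos((2j+2)\omega)\Big|\le\frac4{K\omega}=\frac4{\sqrt{Kt}}\le\frac{\mu_0}2,$$

using $t\ge256$. Moreover, $\mathbb P[0<\Sigma_I<\alpha K]\le\alpha K\mu_0\le\mu_0/(8\omega)$. Consequently,

$$\Gamma\ge\frac{\mu_0}{4\omega}-\frac{\mu_0}{8\omega}\ge\frac1{16\sqrt t}\ge\frac{\sqrt\alpha}4.$$

We next bound $\nu$. If $|I\cap I'|\le K/2$, the product formula for sines and independence give

$$|\mathbb E\,s_Is_{I'}|\le(\cos\omega)^{|I\triangle I'|}\le e^{-\omega^2K/2}=e^{-t/2}.$$

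For a fixed $I$, a union bound over its subsets shows that the fraction of sets $I'$ with $|I\cap I'|>K/2$ is at most $\nu_0:=(4K/d)^{K/2}$.

Suppose a fraction $b>0$ of the sets satisfies $\mathbb E\,\varphi s_I>\zeta$. The Cauchy–Schwarz inequality, applied to $\varphi$ and the average of these $s_I$, gives

$$4e^{-t/2}\le\zeta^2\le e^{-t/2}+\nu_0/b.$$

So $b\le\nu_0e^{t/2}/3$, and the same holds for $-\varphi$. Since $t\le K$ and $4eK\le\alpha^{-2}\le\sqrt d$, a query exposes a fraction at most $(4eK/d)^{K/2}\le d^{-K/4}$ of the sets. Now (11) proves (b).

**(c)** Let $r=\lfloor\sqrt d\rfloor$, and represent $u\in\{-1,1\}^r$ by the features $(u_iu_j)_{i,j\le r}$, padded with zeros. In the null instance, $u$ is uniform on both domains and all labels are $+1$. Let $K$ be the largest even integer at most $\alpha^{-1/2}$. For $|I|=K$, put $\Sigma_I=\sum_{i\in I}u_i$ and $f_I=(\Sigma_I^2-2)/(2K^2)\in\mathcal H'$.

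In instance $I$, the source is conditioned on $\Sigma_I\equiv2\pmod4$ and labeled $+1$. The target is uniform and labeled by $\operatorname{sgn}f_I$. On the source $f_I\ge K^{-2}\ge\alpha$, so $\lambda_\alpha=0$.

An output that succeeds on the null has target error at least $\mathbb P[\Sigma_I=0]-e_0\ge(2K)^{-1/2}-e_0>e_0$ on instance $I$, so it fails there. The source density is $1\pm\prod_{i\in I}u_i$, so by Bessel's inequality a query exposes at most $\zeta^{-2}$ sets. The argument leading to (11) gives

$$3q\zeta^{-2}\ge\binom rK\ge d^{K/4}\ge d^{1/(8\sqrt\alpha)}.\qquad\square$$
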